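# Event-triggered Consensus of Heterogeneous Multi-agent Systems: A Pairing Proof of the Model- and Data-based Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the linear matrix inequalities (LMIs) by which Wang, Sun, Wang, and Chen certify, from noisy data, consensus of discrete-time linear multi-agent systems under a dynamic periodic event-triggering scheme. Their proof constructs a looped-functional, bounds its difference by a summation inequality, and reaches the LMIs through Schur complements. We replace these steps by one identity. The LMIs are evaluated once for each ordered pair of instants in a sampling period, and when the values are added, the terms due to the functional cancel exactly. The model-based, data-driven, and $\mathcal H_\infty$ theorems all follow, with the original LMIs (misprints corrected) and parameter ranges. As in the original, the designed matrices must have the structure of the distributed protocol. The $\mathcal L_2$-gain bound refers to zero initial values of the state and the triggering variables. An example shows that the corrected consensus LMIs can be satisfied.

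**Index Terms.** Data-driven control, multi-agent systems, consensus, event-triggered control, LMIs.

## I. Introduction

Leader-following consensus asks the members of a multi-agent system (MAS) to approach one distinguished agent using information from their neighbors. When communication is costly, an event-triggering scheme (ETS) lets each agent stay silent until a local test fails. In the dynamic ETS of Girard [3], the test involves a non-negative auxiliary variable, which is then added to the Lyapunov function.

When the agents' models are unknown, a design must work for every model that explains the recorded data. For noise obeying a quadratic bound, these models satisfy a quadratic matrix inequality [4], [5]. Wang, Sun, Wang, and Chen [1] combined this description with a dynamic periodic ETS. Their main result, [1, Theorem 3], gives data-based LMIs whose solution yields a distributed protocol achieving consensus. It rests on two model-based theorems and has an $\mathcal H_\infty$ extension. See also the journal version [2] and the survey [9]; our references to numbered statements are to [1].

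Most of the work in [1] lies in passing from the LMIs to a decrease over one sampling period. This is done with a discrete-time looped-functional (DLF), a tool developed in [7] from Seuret's method [6] and also used in [2], [8]. A functional of the past and future states in the period is constructed and differenced. Two sums in the difference are bounded by a free-matrix summation inequality, of a type equivalent to Jensen's [10]. The bound is written as a convex combination, and Schur complements remove the inverse matrices that the bound introduced. We know of no earlier proof of these theorems by another route.

The observation behind this note is that the last block row of the model-based LMIs can be applied directly to an increment of the state. Nothing then has to be estimated. Our contributions are the following.

- **c1)** We prove a pairing identity for arbitrary vector sequences, which replaces the DLF, its difference, the summation inequality, and the Schur complements.
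- **c2)** We deduce the model-based analysis and design theorems of [1]. Nonsingularity of the design transformation, assumed there, is obtained from the LMIs.
- **c3)** We deduce the data-driven theorem and its $\mathcal H_\infty$ extension, for the same noise bound and protocol structure as in [1]. The misprints that we correct are listed in Remark 2.

No outside result is invoked, but several ingredients are borrowed. The LMIs are those of [1], and their multiplier for the dynamics comes from the descriptor method [13]. Lemma 1 and its use are the elementary half of the S-procedure argument of [4], [5]. Lemma 2 is the induction in [8]. Canceling free matrices by telescoping, while keeping the derivative as an argument of the quadratic form, is familiar for time-delay systems [11], [12]. What we add is the sum over both time indices, whose symmetry makes the functional unnecessary.

Section II describes the setting, Section III contains the identity and the four theorems, Section IV gives an example, and Section V concludes.

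*Notation.* We write $(a;b)$ for vertical stacking, $\mathrm{Sym}\{X\}:=X+X^\top$, and $\ast$ for a block determined by symmetry. Quadratic forms are abbreviated as
$$X[a]:=a^\top Xa,\qquad X[a;b]:=X[(a;b)].$$
The norm $\|\cdot\|$ is Euclidean, and $\sum_i$ runs over $i=0,\dots,N$.

## II. Problem Formulation

### A. Description of MASs

A leader, indexed by $0$, and $N$ followers evolve as
$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m. \tag{1}$$
Follower $i$ receives information from the agents in a set $\mathcal N_i$. Put $x:=(x_1;\dots;x_N;x_0)$, stack $u$ in the same order, and define the invertible matrix $J$ by
$$\varepsilon=Jx:=(x_1-x_0;\dots;x_N-x_0;x_0)\in\mathbb R^p,\qquad p:=(N+1)n.$$
Then (1) takes the form
$$\varepsilon(t+1)=A\varepsilon(t)+Bu(t). \tag{2}$$
We use no structure of $A$ and $B$. For an arbitrary pair $(A,B)$, the agents' states are read from $x=J^{-1}\varepsilon$.

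### B. Data-driven representation for MASs

An offline experiment provides matrices $E$, $U$, $E_+$ whose columns are the recorded values of $\varepsilon(T)$, $u(T)$, $\varepsilon(T+1)$. They satisfy $E_+=AE+BU+B_wW$, where $B_w$ is known and the noise $W$ is not.

**Assumption 1** (*Noise bound*). For a known symmetric matrix $Q_d$, the noise lies in
$$\mathcal W:=\{W:\ (W^\top;I)^\top Q_d\,(W^\top;I)\succeq0\}.$$

The models that explain the data form the nonempty set
$$\Sigma_{AB}:=\{[A\ B]:\ E_+=AE+BU+B_wW\text{ for some }W\in\mathcal W\}.$$
Define
$$\Theta_{AB}:=YQ_dY^\top,\qquad Y:=\begin{bmatrix}-E&0\\-U&0\\E_+&B_w\end{bmatrix}.$$

**Lemma 1** (*Data inequality*). For all $[A\ B]\in\Sigma_{AB}$ and $g\in\mathbb R^p$,
$$\Theta_{AB}[A^\top g;B^\top g;g]\ge0. \tag{3}$$

*Proof.* We have $Y^\top(A^\top g;B^\top g;g)=(W^\top;I)B_w^\top g$ with $W\in\mathcal W$. ∎

### C. Distributed event-triggered control

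Throughout, we fix integers $1\le\underline h\le h\le\bar h$ and positive scalars $\sigma_0,\sigma_{ij},\lambda_i,\theta_i$ with $1-\lambda_i-1/\theta_i\ge0$.

The agents sample at the instants $vh$, $v=0,1,\dots$, and all transmit at time $0$. Let $\hat x_i(v)$ be the last state that agent $i$ transmitted at or before $vh$. For $vh\le t<(v+1)h$, the inputs are
$$u_0(t)=K_0\hat x_0(v),\qquad u_i(t)=\sum_{j\in\mathcal N_i}K_{ij}\big(\hat x_i(v)-\hat x_j(v)\big),\quad i\ge1. \tag{4}$$
Given weights $\Omega_i\succ0$, let
$$\begin{aligned}
\rho_0(v)&:=\sigma_0\Omega_0[\hat x_0(v)]-\Omega_0[x_0(vh)-\hat x_0(v)],\\
\rho_i(v)&:=\sum_{j\in\mathcal N_i}\sigma_{ij}\Omega_i[\hat x_i(v)-\hat x_j(v)]-\Omega_i[x_i(vh)-\hat x_i(v)],\quad i\ge1.
\end{aligned}$$
The triggering variables obey
$$\eta_i(v+1)=(1-\lambda_i)\eta_i(v)+\rho_i(v),\qquad\eta_i(0)\ge0. \tag{5}$$
Agent $i$ transmits when keeping its old value would make $\eta_i+\theta_i\rho_i$ negative. As in [1], the neighbors' values include those sent at the current instant. The only property of this rule that we need is
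$$\text{agent }i\text{ is silent at }vh\quad\Longrightarrow\quad\eta_i(v)+\theta_i\rho_i(v)\ge0. \tag{6}$$
We call (4)–(6), with a choice of gains and weights, a *protocol*.

**Lemma 2** (*Non-negativity*). Under any protocol, $\eta_i(v)\ge0$ for all $i$ and $v$.

*Proof.* Suppose $\eta_i(v)\ge0$. A transmitting agent has $\hat x_i(v)=x_i(vh)$, hence $\rho_i(v)\ge0$. A silent one has $\rho_i(v)\ge-\eta_i(v)/\theta_i$. In both cases $\eta_i(v+1)\ge(1-\lambda_i-1/\theta_i)\eta_i(v)\ge0$. ∎

### D. Problem statement

Put $\hat\varepsilon:=J\hat x$ and write (4) as $u=K\hat\varepsilon$. Define symmetric matrices $\Omega_a,\Omega_b$ by
$$\Omega_a[Jx]=\sigma_0\Omega_0[x_0]+\sum_{i=1}^N\sum_{j\in\mathcal N_i}\sigma_{ij}\Omega_i[x_i-x_j],\qquad \Omega_b[Jx]=\sum_i\Omega_i[x_i]. \tag{7}$$
For $vh\le t<(v+1)h$, the closed loop then satisfies
$$\varepsilon(t+1)=A\varepsilon(t)+BK\hat\varepsilon(v),\qquad \sum_i\rho_i(v)=\Omega_a[\hat\varepsilon(v)]-\Omega_b[\varepsilon(vh)-\hat\varepsilon(v)]. \tag{8}$$
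A protocol *achieves consensus* if $\varepsilon(t)\to0$ and every $\eta_i(v)\to0$, for all initial states and all $\eta_i(0)\ge0$. In particular, $x_i(t)-x_0(t)\to0$.

**Problem 1** (*Data-driven consensus*). Using the data, find one protocol that achieves consensus for every $[A\ B]\in\Sigma_{AB}$.

## III. Main Results

We first prove the identity, and then apply it to the model-based, data-driven, and $\mathcal H_\infty$ problems in turn.

Let $H_1,\dots,H_5\in\mathbb R^{p\times5p}$ select the five blocks of a vector in $\mathbb R^{5p}$. Put $\Delta:=H_2-H_1$ and $\Pi:=(H_3;H_4)$. All four theorems involve the *common variables*
$$P,R_1,R_2\succ0\ \text{ in }\mathbb R^{p\times p},\qquad S=S^\top\in\mathbb R^{2p\times2p},\qquad M_1,M_2\in\mathbb R^{5p\times p},$$
through the following matrices of [1]:
$$\begin{aligned}
\Xi_0&:=\mathrm{Sym}\{M_1(H_1-H_3)+M_2(H_4-H_1)\}+H_2^\top PH_2-H_1^\top PH_1+\Delta^\top(R_2-R_1)\Delta-\Pi^\top S\Pi,\\
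\Xi_1&:=\Delta^\top R_2\Delta-\Pi^\top S\Pi,\qquad \Xi_2:=\Delta^\top R_1\Delta+\Pi^\top S\Pi.
\end{aligned}$$
For a symmetric matrix $\Phi$, set
$$L_\varsigma(\Phi):=\begin{bmatrix}\Xi_0+h\Xi_\varsigma+\Phi&hM_\varsigma\\ \ast&-hR_\varsigma\end{bmatrix},\qquad\varsigma=1,2. \tag{9}$$
Each matrix inequality in the theorems is imposed for $\varsigma=1,2$ and with $h$ replaced by both $\underline h$ and $\bar h$. Being affine in $h$, it then holds for the actual period.

**Lemma 3** (*Pairing identity*). Let $z_0,\dots,z_h,\hat z\in\mathbb R^p$ be arbitrary. For $0\le r,s<h$, put
$$y_s:=z_{s+1}-z_s,\qquad\xi_r:=(z_r;z_{r+1};z_0;z_h;\hat z),\qquad\varsigma(r,s):=\begin{cases}1,&s<r,\\2,&s\ge r.\end{cases}$$
Then
$$\frac1h\sum_{r,s=0}^{h-1}L_{\varsigma(r,s)}(\Phi)[\xi_r;-y_s]=P[z_h]-P[z_0]+\sum_{r=0}^{h-1}\Phi[\xi_r]. \tag{10}$$

*Proof.* With $a_{rs}:=R_2[y_r]-R_1[y_s]-S[z_0;z_h]$, the $(r,s)$ summand is
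$$\begin{aligned}
&P[z_{r+1}]-P[z_r]+\Phi[\xi_r]\\
&+2\xi_r^\top\big(M_1(z_r-z_0)+M_2(z_h-z_r)-hM_{\varsigma(r,s)}y_s\big)\\
&+a_{rr}+\begin{cases}ha_{rs},&s<r,\\-ha_{sr},&s\ge r.\end{cases}
\end{aligned}$$
The first line sums to $h$ times the right side of (10). The second sums to zero for each $r$, since $\sum_{s<r}y_s=z_r-z_0$ and $\sum_{s\ge r}y_s=z_h-z_r$. The third sums to $h\sum_{s\le r}a_{rs}-h\sum_{s\ge r}a_{sr}$, which vanishes on exchanging $r$ and $s$ in the last sum. ∎

### A. Model-based consensus and controller design

For $F\in\mathbb R^{5p\times p}$, let
$$\Psi:=\mathrm{Sym}\{F(AH_1+BKH_5-H_2)\},\qquad\mathcal Q:=H_5^\top\Omega_aH_5-(H_3-H_5)^\top\Omega_b(H_3-H_5).$$

**Theorem 1** (*Model-based consensus*; [1, Theorem 1]). A protocol achieves consensus for (2) if there are common variables and a matrix $F$ such that
$$L_\varsigma(\Psi+\mathcal Q)\prec0. \tag{11}$$

*Proof.* Choose $c>0$ so small that $L_\varsigma(\Phi)\preceq0$, $\varsigma=1,2$, for $\Phi:=\Psi+\mathcal Q+cH_1^\top H_1$. Apply Lemma 3 to $z_r=\varepsilon(vh+r)$ and $\hat z=\hat\varepsilon(v)$. By (8) and (5),
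$$\Psi[\xi_r]=0,\qquad\mathcal Q[\xi_r]=\sum_i\big(\eta_i(v+1)-\eta_i(v)+\lambda_i\eta_i(v)\big). \tag{12}$$
The left side of (10) is non-positive. With $V_v:=P[\varepsilon(vh)]+h\sum_i\eta_i(v)$, this says
$$c\sum_{r=0}^{h-1}\|\varepsilon(vh+r)\|^2+h\sum_i\lambda_i\eta_i(v)\le V_v-V_{v+1}.$$
By Lemma 2, all $\eta_i(v)$ and $V_v$ are non-negative. Summing over $v$ gives
$$c\sum_{t\ge0}\|\varepsilon(t)\|^2+h\sum_{v\ge0}\sum_i\lambda_i\eta_i(v)\le V_0. \tag{13}$$
Hence $\varepsilon(t)\to0$ and $\eta_i(v)\to0$. ∎

Since (13) bounds each of its terms by $V_0$, it also gives Lyapunov stability of $(\varepsilon,\eta)=0$.

**Remark 1** (*Comparison with the DLF proof*). Maximizing each summand of (10) over its last argument, and then averaging over $s$, produces the convex combination in [1, (20)], which contains $R_1^{-1}$ and $R_2^{-1}$. Thus the summation inequality in [1] eliminates a variable that the Schur complement afterwards restores. Lemma 3 keeps that variable and needs neither step. The DLF explains how the LMIs were found, but exchanging $r$ and $s$ is enough to verify them.

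For design, the unknowns are $G\in\mathbb R^{p\times p}$, $K_c$, and weights $\bar\Omega_i\succ0$. Form $\bar\Omega_a,\bar\Omega_b,\bar{\mathcal Q}$ from these weights as above. Fix a real number $\epsilon$ (equal to $2$ in [1, Theorem 2]) and let
$$\mathcal D:=(H_1+\epsilon H_2)^\top,\qquad\bar\Psi:=\mathrm{Sym}\{\mathcal D(AGH_1+BK_cH_5-GH_2)\}.$$
The protocol is recovered from
$$K=K_cG^{-1},\qquad\Omega_a=G^{-\top}\bar\Omega_aG^{-1},\qquad\Omega_b=G^{-\top}\bar\Omega_bG^{-1}. \tag{14}$$

Here, as in [1], these must be the matrices of a protocol. For nonsingular $G$, such a protocol exists whenever $G=I_{N+1}\otimes G_0$ and $K_c$ has the block pattern of $K$. Indeed, multiply the gains in $K_c$ by $G_0^{-1}$ on the right, and take $\Omega_i=G_0^{-\top}\bar\Omega_iG_0^{-1}$.

For the block-diagonal $G=\mathrm{diag}\{G_1,\dots,G_N,G_0\}$ used in [1], there is no other case. The $(i,i)$ and $(i,0)$ blocks of $\Omega_b$ both equal $\Omega_i$, so (14) gives $G_i^{-\top}\bar\Omega_iG_i^{-1}=G_i^{-\top}\bar\Omega_iG_0^{-1}$. Thus $G_i=G_0$, and $K_c=KG$ has the pattern of $K$. The theorems below apply to every $G$ for which (14) describes a protocol.

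**Theorem 2** (*Model-based design*; [1, Theorem 2]). Suppose the common variables and $G,K_c,\bar\Omega_i$ satisfy
$$L_\varsigma(\bar\Psi+\bar{\mathcal Q})\prec0. \tag{15}$$
Then $G$ is nonsingular, and a protocol satisfying (14) achieves consensus for (2).

*Proof.* If $Ga=0$ and $\xi=(0;a;0;0;0)$, then
$$L_2(\bar\Psi+\bar{\mathcal Q})[\xi;0]=\big(P+R_2+(h-1)R_1\big)[a]\ge0,$$
so $a=0$ by (15). Now take $z_r=G^{-1}\varepsilon(vh+r)$ and $\hat z=G^{-1}\hat\varepsilon(v)$. By (5), (8), and (14), the equalities (12) hold for $\bar\Psi$ and $\bar{\mathcal Q}$. The proof of Theorem 1 therefore gives (13), with $G^{-1}\varepsilon$ in place of $\varepsilon$ both there and in $V_v$. ∎

### B. Data-driven consensus and controller design

We turn to the main theorem, which solves Problem 1. Let
$$\hat\Psi:=\mathrm{Sym}\{-\mathcal DGH_2\},\quad\mathcal F:=(GH_1;K_cH_5),\quad\mathcal V_1:=[I\ \ 0],\quad\mathcal V_2:=[0\ \ \mathcal D],$$
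where the second block column of $\mathcal V_1$ and $\mathcal V_2$ has width $p$, and let
$$\mathcal T_1:=\mathcal V_1\Theta_{AB}\mathcal V_1^\top,\qquad\mathcal T_2:=\mathcal V_1\Theta_{AB}\mathcal V_2^\top,\qquad\mathcal T_3:=\mathcal V_2\Theta_{AB}\mathcal V_2^\top.$$

**Theorem 3** (*Data-driven consensus and design*; [1, Theorem 3]). Under Assumption 1, suppose the common variables and $G,K_c,\bar\Omega_i$ satisfy
$$\mathcal M_\varsigma:=\begin{bmatrix}\mathcal T_1&\mathcal F+\mathcal T_2&0\\ \ast&\Xi_0+h\Xi_\varsigma+\hat\Psi+\bar{\mathcal Q}+\mathcal T_3&hM_\varsigma\\ \ast&\ast&-hR_\varsigma\end{bmatrix}\prec0. \tag{16}$$
Then $G$ is nonsingular, and a protocol satisfying (14) achieves consensus for every $[A\ B]\in\Sigma_{AB}$.

*Proof.* Fix $[A\ B]\in\Sigma_{AB}$. Given $(\xi;y)$, put $g:=\mathcal D^\top\xi$ and $q:=(A^\top g;B^\top g)$. In $\mathcal M_\varsigma[q;\xi;y]$, the three $\mathcal T$-terms add up to $\Theta_{AB}[q;g]$, while $2q^\top\mathcal F\xi+\hat\Psi[\xi]=\bar\Psi[\xi]$. Hence
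$$\mathcal M_\varsigma[q;\xi;y]=L_\varsigma(\bar\Psi+\bar{\mathcal Q})[\xi;y]+\Theta_{AB}[q;g]. \tag{17}$$
The last term is non-negative by (3). So (15) holds, and Theorem 2 applies. ∎

**Remark 2** (*Misprints in [1]*). We have corrected the sizes of the selectors $H_1,\dots,H_5$ and two further points.

1. The LMI [1, (28)] displays $\bar\Psi$, which contains the unknown $A$ and $B$. The matrix defined directly below it, and used in its proof, is $\hat\Psi$. We make the same correction in Theorem 4.
2. Put $\sigma_{ij}=0$ for $j\notin\mathcal N_i$. By (7), the diagonal blocks of $\Omega_a$ are $\sigma_{i0}\Omega_i+\sum_{j=1}^N(\sigma_{ij}\Omega_i+\sigma_{ji}\Omega_j)$ for the followers, which is how we read the sum in [1], and $\sigma_0\Omega_0$ for the leader. The factor $\sigma_0$ is missing in [1].

Restoring that factor loses no case, because the LMIs are infeasible when $\sigma_0=1$. To see this, take $\hat z=J(0;\dots;0;x_0)\ne0$, $z_0=0$, and $z_{r+1}=Az_r+BK\hat z$. Then $\Psi[\xi_r]=0$, and $\mathcal Q[\xi_r]\ge0$ by (7). The right side of (10) with $\Phi=\Psi+\mathcal Q$ is therefore non-negative, contradicting (11). The recursion $Gz_{r+1}=AGz_r+BK_c\hat z$ rules out (15), and hence (16), in the same way.

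### C. Data-driven $\mathcal H_\infty$ consensus and controller design

Now let a square-summable disturbance $d$ enter the closed loop through a known matrix $B_d$:
$$\varepsilon(t+1)=A\varepsilon(t)+BK\hat\varepsilon(v)+B_dd(t).$$
We take $d(t)\in\mathbb R^p$, as the product $B_dG$ in the condition of [1] requires.

**Theorem 4** (*Data-driven $\mathcal H_\infty$ consensus and design*; [1, Theorem 4]). Let $\gamma>0$. Under Assumption 1, suppose the common variables and $G,K_c,\bar\Omega_i$ satisfy
$$\begin{bmatrix}\mathcal M_\varsigma+\mathrm{diag}\{0,\ H_1^\top G^\top GH_1,\ 0\}&(0;\ \mathcal DB_dG;\ 0)\\ \ast&-\gamma^2G^\top G\end{bmatrix}\prec0. \tag{18}$$
Then $G$ is nonsingular. For a protocol satisfying (14) and every $[A\ B]\in\Sigma_{AB}$, the closed loop with $d=0$ is asymptotically stable, and for every square-summable $d$,
$$\sum_{t\ge0}\|\varepsilon(t)\|^2+h\sum_{v\ge0}\sum_i\lambda_i\eta_i(v)\le V_0+\gamma^2\sum_{t\ge0}\|d(t)\|^2, \tag{19}$$
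where $V_v:=P[G^{-1}\varepsilon(vh)]+h\sum_i\eta_i(v)$. In particular, $\eta_i(v)\to0$ for all $\eta_i(0)\ge0$. The $\mathcal L_2$-gain is at most $\gamma$ under the zero initial condition $\varepsilon(0)=0$, $\eta_i(0)=0$.

*Proof.* Inequality (18) implies (16), which settles nonsingularity and the case $d=0$. Take $z_r$ and $\hat z$ as in Theorem 2, and put $d_r:=d(vh+r)$ and $g_r:=\mathcal D^\top\xi_r$. Evaluate (18) at $(A^\top g_r;B^\top g_r;\xi_r;-y_s;G^{-1}d_r)$. By (17) and (3),
$$L_\varsigma(\bar\Psi+\bar{\mathcal Q})[\xi_r;-y_s]+2g_r^\top B_dd_r+\|\varepsilon(vh+r)\|^2\le\gamma^2\|d_r\|^2.$$
The dynamics now give $\bar\Psi[\xi_r]=-2g_r^\top B_dd_r$, while $\bar{\mathcal Q}[\xi_r]$ is still given by (12). Choose $\varsigma=\varsigma(r,s)$, sum over $r$ and $s$, and divide by $h$. Lemma 3 yields
$$\sum_{r=0}^{h-1}\|\varepsilon(vh+r)\|^2+h\sum_i\lambda_i\eta_i(v)\le V_v-V_{v+1}+\gamma^2\sum_{r=0}^{h-1}\|d_r\|^2.$$
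Lemma 2 does not depend on the dynamics, so $V_v\ge0$, and summing over $v$ proves (19). ∎

## IV. Example

This section is not needed for the proofs. In view of Remark 2, it checks by hand that the corrected LMIs (15) and (16) have solutions.

**Example 1.** Take one follower with $\mathcal N_1=\{0\}$, and scalar agents with $A_0=A_1=1$, $B_0=1$, $B_1=2$. Let $\underline h=\bar h=\epsilon=2$ and $\sigma_0=\sigma_{10}=\alpha:=1/200$.

(*Model-based LMIs.*) Choose
$$G=I,\quad K_c=-\alpha\,\mathrm{diag}\{\tfrac12,1\},\quad\bar\Omega_i=1,\quad P=3I,\quad R_1=R_2=\tfrac14I,\quad S=0,$$
$$M_1=-\tfrac18(H_1-H_3)^\top,\qquad M_2=-\tfrac18(H_4-H_1)^\top.$$
Here $J=\begin{bmatrix}1&-1\\0&1\end{bmatrix}$ satisfies $w^\top Jw\ge\frac12\|w\|^2$ and $\|Jw\|^2\le3\|w\|^2$. Moreover $A=I$, $BK_c=-\alpha J$, $\bar\Omega_a=\alpha I$, and $\bar\Omega_b\succeq\frac13I$. Use the coordinates
$$\delta=\Delta\xi,\quad b_1=(H_1-H_3)\xi,\quad b_2=(H_4-H_1)\xi,\quad e=(H_3-H_5)\xi,\quad w=H_5\xi,$$
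and put $k:=\alpha Jw$. Completing squares gives
$$\begin{aligned}
-L_\varsigma(\bar\Psi+\bar{\mathcal Q})[\xi;y]\ge{}&\tfrac18\|b_\varsigma+2y\|^2+\tfrac18\|b_2\|^2+\tfrac18\|b_1+24k\|^2\\
&+\tfrac13\|e+9k\|^2+\tfrac12\|\delta+4k\|^2+\alpha(2-321\alpha)\|w\|^2.
\end{aligned}$$
The right side is positive unless $(\xi;y)=0$, so (15) holds.

(*Data-driven LMIs.*) Take exact data for which $Z:=(E;U)$ has full row rank, with $B_w=I$ and $Q_d=\nu\,\mathrm{diag}\{-I,\beta I\}$. With $q$ and $g$ as in (17),
$$\mathcal M_\varsigma[q+\tilde q;\xi;y]=L_\varsigma(\bar\Psi+\bar{\mathcal Q})[\xi;y]+2\tilde q^\top\mathcal F\xi-\nu\|Z^\top\tilde q\|^2+\nu\beta\|g\|^2.$$
This is negative definite in $(\tilde q;\xi;y)$ if we choose first $\nu$ large and then $\beta>0$ small. Thus (16) holds, and by strictness it persists under sufficiently small noise in the data.

## V. Concluding Remarks

The consensus theorems of [1], with the misprints of Remark 2 corrected, follow from evaluating their matrix inequalities at pairs of instants and adding. The terms in $M_1,M_2$ telescope, and those in $R_1,R_2,S$ cancel when the two instants are exchanged. What remains is a dissipation inequality for a quadratic function of the sampled state plus the triggering variables. We have not examined whether the larger LMIs of [7], [8], which also involve sums of states, admit an equally short identity.

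## References

[1] X. Wang, J. Sun, G. Wang, and J. Chen, "Event-triggered consensus control of heterogeneous multi-agent systems: Model- and data-based analysis," arXiv:2208.00867, 2022.

[2] X. Wang, J. Sun, F. Deng, G. Wang, and J. Chen, "Event-triggered consensus control of heterogeneous multi-agent systems: Model- and data-based approaches," *Sci. China Inf. Sci.*, vol. 66, 2023.

[3] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Trans. Autom. Control*, vol. 60, no. 7, 2015.

[4] J. Berberich, C. W. Scherer, and F. Allgöwer, "Combining prior knowledge and data for robust controller design," arXiv:2009.05253, 2020.

[5] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, no. 1, 2022.

[6] A. Seuret, "A novel stability analysis of linear systems under asynchronous samplings," *Automatica*, vol. 48, no. 1, 2012.

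[7] X. Wang, J. Berberich, J. Sun, G. Wang, F. Allgöwer, and J. Chen, "Model-based and data-driven control of event- and self-triggered discrete-time LTI systems," arXiv:2202.08019, 2022.

[8] X. Wang, J. Sun, G. Wang, F. Allgöwer, and J. Chen, "Data-driven control of distributed event-triggered network systems," arXiv:2208.10303, 2022.

[9] G. Wang, W. Liu, Y. Li, X. Wang, J. Sun, and J. Chen, "Data-driven control of network systems: Accounting for communication adaptivity and security," arXiv:2511.15044, 2025.

[10] C. Briat, "Convergence and equivalence results for the Jensen's inequality: Application to time-delay and sampled-data systems," arXiv:1204.1069, 2012.

[11] M. Wu, Y. He, J.-H. She, and G.-P. Liu, "Delay-dependent criteria for robust stability of time-varying delay systems," *Automatica*, vol. 40, no. 8, 2004.

[12] S. Xu and J. Lam, "Improved delay-dependent stability criteria for time-delay systems," *IEEE Trans. Autom. Control*, vol. 50, no. 3, 2005.

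[13] E. Fridman, "A refined input delay approach to sampled-data control," *Automatica*, vol. 46, no. 2, 2010.
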